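# Computing the multivariate $L_1$-median at a universal rate in distance and in depth

Claude

*Autonomous unpublished manuscript*

We construct a deterministic, monotone algorithm for the $L_1$-median of $m$ weighted, noncollinear points in $\mathbb R^d$. Each iteration takes $O(md)$ exact arithmetic operations, square roots included. From any starting point, (*i*) the $n$th iterate lies within $2^{-n}\rho$ of the median, where $\rho$ is the upper quartile of the distances from the median to the data; (*ii*) its $L_1$-depth is at least $1-2^{-n}$; and (*iii*) it equals the median if the median is a data point carrying at least a fraction $2^{-n}$ of the weight. No condition number enters these bounds. The constant in $O(md)$ is absolute, but very large.

## 1. Introduction

Vardi and Zhang (1) completed the work of Weiszfeld (2) and Kuhn (3) by giving an iteration that converges monotonically to the $L_1$-median from every starting point. They also introduced the $L_1$-depth, which equals one minus the extra mass that a point needs in order to become the median. Their theorem gives no rate. Their iterates can approach the median arbitrarily slowly, and the depths of the iterates need not tend to one. We show that monotone convergence from every starting point can be combined with a geometric rate, in both distance and depth, that is the same for all noncollinear data.

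Katz (4) found that the local convergence of the Weiszfeld iteration is linear when the median is not a data point, and may be linear, quadratic or sublinear otherwise. Beck and Sabach (5) proved nonasymptotic sublinear bounds on the excess cost for that iteration and for an accelerated variant. Görner and Kanzow (6) showed that a suitably initialized Newton method converges globally, and quadratically near the solution. The constants in these results depend on the data. The best data-independent high-accuracy bound that we know in the literature is that of Cohen, Lee, Miller, Pachocki and Sidford (7). Their randomized method brings the cost within a factor $1+\varepsilon$ of its minimum in time $O(md\log^3(1/\varepsilon))$.

A nearly optimal cost, however, controls neither the position of a point nor its depth. Minsker and Strawn (8) stressed that statistical applications need the position, and proved a growth inequality that converts cost bounds into distance bounds. Its constant degenerates as the data approach a line. The number of operations obtained by combining refs. 7 and 8 is therefore unbounded at a fixed accuracy, even for four points in the plane. Depth poses a further difficulty: it is discontinuous at the data points and can vary greatly within an arbitrarily small cluster.

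Our algorithm finds a point within $\varepsilon\rho$ of the median and of depth at least $1-\varepsilon$ in $O(md\log(1/\varepsilon))$ exact operations, for all noncollinear data and $0<\varepsilon\le1/2$. Section 2 treats distance. The main observation there is that, once the data near a point are deleted, three Weiszfeld steps give a direction toward all sufficiently distant points of lower cost. Section 3 treats depth and states the convergence theorem. The proofs are in Sections 4 and 5.

Several ingredients have precedents. Deleting nearby data extends the deletion of a single data point in refs. 1 and 3. The fact that the cost has at most one ill-conditioned direction, which a power iteration can find, is central to ref. 7 and motivates our three steps. Our use of the resulting direction follows subgradient methods with geometrically decreasing step lengths (see Goffin, ref. 9). The marginal median serves as a crude center in Bertolotti *et al.* (10). Cutting at a median is the prune-and-search device of Megiddo (11), and our alternation of balls and shells resembles the decompositions of Arya *et al.* (12).

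## 2. The $L_1$-Median

Throughout, $x_1,\dots,x_m\in\mathbb R^d$ are distinct and not collinear, their weights $\eta_i>0$ sum to one, and $F$ is the distribution with mass $\eta_i$ at $x_i$. The cost

$$C(y)=\sum_i\eta_i d_i(y),\qquad d_i(y)=\|y-x_i\|, \tag{2.1}$$

is strictly convex, and its minimizer $M$ is the $L_1$-median. For $y\ne x_i$ put $u_i(y)=(y-x_i)/d_i(y)$. Let

$$U(y)=\sum_{x_i\ne y}\eta_iu_i(y),\qquad r(y)=\|U(y)\|,\qquad \eta(y)=F(\{y\}).$$

For $y\neq M$, the Vardi–Zhang map is

$$T(y)=y-\Big(1-\frac{\eta(y)}{r(y)}\Big)\frac{U(y)}{\sum_{x_i\ne y}\eta_i/d_i(y)}. \tag{2.2}$$

We use two facts from ref. 1:

$$y=M\ \text{ iff }\ r(y)\le\eta(y);\qquad C(T(y))<C(y)\ \text{ if }\ y\ne M. \tag{2.3}$$

Let $B(c,t)$ be the closed ball with center $c$ and radius $t$. Let $\rho(c)$ be the least $t$ with $F(B(c,t))\ge3/4$, and put $\rho=\rho(M)$. A *marginal median* of a distribution is a point whose coordinates are medians of the marginals.

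An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison. A weighted quantile of $m$ numbers takes $O(m)$ operations by linear-time selection (13). Hence a marginal median, or $\rho(c)$ for a given $c$, takes $O(md)$.

**The Record.** The algorithm stores the point $y$ of least cost tried so far, called the *record*. To *try* a point $z$ means the following. If $r(z)\le\eta(z)$, stop with $y=z=M$. Otherwise replace $y$ by $z$ if $C(z)<C(y)$. The set

$$\Omega=\{w: C(w)\le C(y)\}$$

contains $y$ and $M$, and it never grows. The properties of probes, walks and rounds stated below refer to an algorithm that has not yet stopped.

**Probes.** A *probe at $p$ with scale $h>0$* returns a vector $v$ with $\|v\|\le1$. It first tries $p$ and forms $I=\{i:d_i(p)>h\}$. If $I$ is empty, then $v=0$. Otherwise let

$$s(z)=-\frac1{A(z)}\sum_{i\in I}\eta_iu_i(z),\qquad A(z)=\sum_{i\in I}\frac{\eta_i}{d_i(z)}, \tag{2.4}$$

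so that $z\mapsto z+s(z)$ is the Weiszfeld map of the data indexed by $I$. Put $z_0=p$ and $s_0=s(z_0)$.

- *Long case,* $\|s_0\|\ge h/30$. Set $v=s_0/\|s_0\|$ and try $p+hv/30$.
- *Short case,* $\|s_0\|<h/30$. For $k=1,2$, put $z_k=z_{k-1}+s_{k-1}$ and $s_k=s(z_k)$, and try $z_k$. Set $v=\frac12(s_1/\|s_1\|+s_2/\|s_2\|)$, reading $0/0$ as $0$.

**Property of a Probe.** All points tried by the probe lie in $B(p,h/10)$. If $w$ has strictly lower cost than each of them, then

$$\|w-p\|\ge3h\quad\Longrightarrow\quad\langle v,w-p\rangle\ge h/60. \tag{2.5}$$

**Walks.** Let $N=960^2$. The *walk from $c$ with scale $h$* is the sequence $p_0=c$, $p_{j+1}=p_j+hv_j/60$ for $0\le j<N$, where $v_j$ is returned by the probe at $p_j$ with scale $h$. The walk *stays* if $p_0,\dots,p_N$ all lie in $B(c,8h)$, and *escapes* otherwise. It takes $O(md)$ operations.

**Properties of a Walk.** At the end of the walk,

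$$\Omega\cap B(c,16h)\subset B(p_N,4h); \tag{2.6}$$

$$\text{if the walk escapes, then }\ \Omega\cap B(c,4h)=\emptyset; \tag{2.7}$$

$$\text{if the walk stays, then }\ \Omega\subset B(c,12h). \tag{2.8}$$

To *initialize* from $y_0\in\mathbb R^d$, set $y=y_0$, try $y_0$ and a marginal median $c_0$ of $F$, and set $R=6\rho(c_0)$. To *halve*, run the walk from the current record with scale $R/16$, and then replace $R$ by $R/2$.

**Location Theorem.** After initialization from any $y_0$ and $\nu\ge0$ halvings, either the algorithm has stopped at $M$, or

$$\|y-M\|\le\operatorname{diam}\Omega\le R\le18\cdot2^{-\nu}\rho. \tag{2.9}$$

Since $R$ is computed by the algorithm, **2.9** also supplies a stopping rule.

## 3. The $L_1$-Depth

The $L_1$-depth of ref. 1 is

$$D(y)=1-\max\{r(y)-\eta(y),0\}. \tag{3.1}$$

The subgradients of $C$ at $y$ are the vectors $\sum_i\eta_iu_i$, where $u_i=u_i(y)$ if $x_i\ne y$ and $u_i$ is any vector of norm at most one if $x_i=y$. Thus $1-D(y)$ is the least norm of a subgradient.

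The bound **2.9** gives no uniform rate in depth, because $M$ may lie in a cluster much smaller than $\rho$. We therefore choose a center $c$ for the nearby data and search for the order of magnitude of $\|M-c\|$. The search bisects a weighted mass of data, so its length does not depend on the spacing of the points. It maintains

$$\operatorname{diam}\Omega\le R,\qquad \Omega\subset\{w:a\le\|w-c\|\le b\}. \tag{3.2}$$

Write $\delta_i=d_i(c)$. Put $\pi_i=0$ if $\delta_i=0$, and otherwise

$$\pi_i=\eta_i\min\{1,\ \delta_i/a,\ b/\delta_i\}, \tag{3.3}$$

with $\delta_i/0=\infty$. The sum $\Delta=\sum_i\pi_i\in(0,1]$ measures the mass in or near the shell in **3.2**. For $\tau>0$ let

$$V(\tau)=\sum_i\eta_i\frac{x_i-c}{\tau+\delta_i}. \tag{3.4}$$

**The Algorithm.** Initialize as in Section 2, and then run successive *phases*. At the start of a phase, let $c$ be a marginal median of $F$ conditioned on $B(y,2R)$, or let $c=y$ if that ball has no mass. Try $c$, set $a=0$ and $b=5R$, and declare the search open. The phase consists of *rounds*, each with four steps.

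1. Try $T(y)$.
2. Halve.
3. If the search is open, let $L$ be the least median, for the weights $\pi_i$, of the clipped distances $\min\{\max\{\delta_i,a\},b\}$. Run the walk from $c$ with scale $L/48$.
   - If it stays, set $b=L/4$.
   - Otherwise run the walk from $c$ with scale $L$. If this second walk escapes, set $a=4L$. If it stays, replace $R$ by $\min\{R,24L\}$ and close the search.
4. Put $\tau=\|y-c\|$. If $\tau>0$ and $V(\tau)\ne0$, try $c+\tau V(\tau)/\|V(\tau)\|$.

If the search closes in round $k+1$ of a phase, the phase continues for $k+15$ more rounds, making $2k+16$ in all. A phase does not end while its search is open.

**Properties of the Rounds.** Let $\theta=0.999$. At the end of the $\nu$th round, counted over all phases,

$$\Delta\le11\,\theta^{\nu}, \tag{3.5}$$

$$1-D(y)\le8\sqrt\Delta. \tag{3.6}$$

An *iteration* is a block of $8000$ rounds. Let $y_n$ be the record after $n$ iterations, with $y_n=M$ if the algorithm has stopped.

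**Convergence Theorem.** *There is an absolute constant $K$ such that the following holds for all noncollinear data, all positive weights summing to one, and every $y_0\in\mathbb R^d$. The initialization and each iteration take at most $Kmd$ operations. For $n\ge0$,*

$$C(y_{n+1})<C(y_n)\quad\text{unless }y_n=M. \tag{3.7}$$

*For $n\ge1$,*

$$\|y_n-M\|\le2^{-n}\rho\qquad\text{and}\qquad D(y_n)\ge1-2^{-n}, \tag{3.8}$$

$$y_n=M\quad\text{whenever }\eta(M)\ge2^{-n}. \tag{3.9}$$

A bound on the cost follows. Convexity gives $C(y)-C(M)\le(1-D(y))\|y-M\|$, and $C(M)\ge\rho/4$, so $C(y_n)\le(1+4^{1-n})C(M)$. The next two examples show that neither half of **3.8** follows from a cost bound, and that $T$ has no universal rate of either kind.

**Example 1. Nearly Collinear Data.** Put mass $1/4$ at each point $(\pm1,\pm\beta)$, where $0<\beta\le1$. Then $M=0$ and $1\le\rho\le\sqrt2$. For $0\le t\le1/2$, the gradient of $C$ at $(t,0)$ is $(g,0)$, where

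$$0\le g=\frac12\left[\frac{1+t}{\sqrt{(1+t)^2+\beta^2}}-\frac{1-t}{\sqrt{(1-t)^2+\beta^2}}\right]\le\beta^2.$$

So the point $(1/2,0)$ has cost at most $(1+\beta^2)C(M)$. All distances from $(t,0)$ to the data are below $2$, so $T$ moves $(t,0)$ by at most $2\beta^2$. It needs at least $1/(8\beta^2)$ steps to halve the distance from $(1/2,0)$ to $M$.

**Example 2. A Median at a Data Point.** Put masses $1/2,1/4,1/4$ at $(0,0),(1,0),(0,1)$. Then $M=0$, and $C(y)-C(0)\ge(1/2-\sqrt2/4)\|y\|$ by convexity of the last two terms of $C$. Hence $D(y)<0.86$ for every $y\ne M$. The map $T$ sends the open triangle into itself, so its iterates from an interior point never reach depth $0.86$.

## 4. Proofs of 2.5–2.9

**Proof of 2.5.** By translating and scaling, take $p=0$ and $h=1$. On $B(0,0.1)$ we have $d_i\ge0.9$ for $i\in I$. Sums in this proof are over $I$, and $\omega_i(z)=\eta_i/\{A(z)d_i(z)\}$, so that $\sum\omega_i(z)=1$.

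We begin with an identity for consecutive Weiszfeld steps. Suppose that $z$ and $z'=z+s(z)$ lie in $B(0,0.1)$ and that $\|s(z)\|\le0.09$. Then $d_i(z')/d_i(z)$ and its reciprocal are at most $1.1$. By **2.4**, $\sum\eta_i(x_i-z')/d_i(z)=0$. Subtracting this from $A(z')s(z')=\sum\eta_i(x_i-z')/d_i(z')$ gives

$$s(z')=\sum\omega_i(z')\lambda_iu_i(z'),\qquad \lambda_i=\frac{d_i(z')}{d_i(z)}\{d_i(z')-d_i(z)\}, \tag{4.1}$$

and $|\lambda_i|\le1.1\|s(z)\|$. In the short case it follows that $\|s_1\|\le1.1/30$ and $\|z_2\|\le0.07$. Thus all tried points lie in $B(0,0.1)$ in every case.

Now let $\|w\|\ge3$, and let $C(w)<C(z)$ for each tried point $z$. For $i\notin I$ we have $d_i(w)\ge2>d_i(z)$. Hence $C_I=\sum\eta_id_i$ satisfies

$$C_I(w)<C_I(z)\quad\text{for each tried point }z. \tag{4.2}$$

In particular, $I$ is not empty. The gradient of $C_I$ at $z$ is $-A(z)s(z)$.

*Long case.* The inequality $d_i(z)\le\{d_i(z)^2+d_i(0)^2\}/\{2d_i(0)\}$ and $\|s_0\|\ge1/30$ give

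$$C_I(v/30)\le C_I(0)-\frac{A(0)\|s_0\|}{30}+\frac{A(0)}{1800}\le C_I(0)-\frac{A(0)\|s_0\|}{60}.$$

Convexity gives $C_I(w)\ge C_I(0)-A(0)\|s_0\|\langle v,w\rangle$. By **4.2**, $\langle v,w\rangle>1/60$.

*Short case.* For $k=1,2$, write $w-z_k=\ell_ke_k$ with $\|e_k\|=1$ and $\ell_k\ge2.9$. Let $\sigma_{ik}$ be the sine of the angle between $u_i(z_k)$ and $e_k$, and put

$$\alpha_k=\Big(\sum\omega_i(z_k)\sigma_{ik}^2\Big)^{1/2}.$$

For any vector $q$ and unit vector $u$,

$$2\|q\|(\|q\|-\langle u,q\rangle)\ge\|q\|^2-\langle u,q\rangle^2.$$

Take $u=u_i(z_k)$ and $q=w-x_i=d_i(z_k)u+\ell_ke_k$. Since $\|q\|\le d_i(z_k)+\ell_k$, we obtain

$$d_i(w)-d_i(z_k)-\ell_k\langle u_i(z_k),e_k\rangle\ \ge\ \frac{\ell_k^2\sigma_{ik}^2}{2\{d_i(z_k)+\ell_k\}}\ \ge\ \frac{\ell_k\sigma_{ik}^2}{3d_i(z_k)}.$$

The last step uses $1/d_i(z_k)+1/\ell_k\le1/0.9+1/2.9<1.5$. Multiplying by $\eta_i$, summing and using **4.2**, we find

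$$\langle s_k,e_k\rangle>\alpha_k^2/3,\qquad k=1,2. \tag{4.3}$$

So $s_k\neq0$, and the angle between $s_k$ and $e_k$ is acute.

We claim that one of these two angles is at most $30^\circ$. Suppose not. Then $\|s_k\|$ is at most twice the norm of the component of $s_k$ orthogonal to $e_k$. By **4.1** and the Cauchy–Schwarz inequality,

$$\|s_k\|\le2.2\,\alpha_k\|s_{k-1}\|,\qquad k=1,2. \tag{4.4}$$

As $z$ moves along the segment from $z_1$ to $z_2$, the vector $u_i(z)$ turns through an angle of at most $\|s_1\|/0.9$, and $w-z$ through at most $\|s_1\|/2.9$. Thus $\sigma_{i1}\le\sigma_{i2}+1.5\|s_1\|$. Also $\omega_i(z_1)\le1.1^2\omega_i(z_2)$, so

$$\alpha_1\le1.1(\alpha_2+1.5\|s_1\|).$$

Insert this and $\|s_0\|<1/30$ in **4.4** with $k=1$. The result is $\|s_1\|\le0.081\alpha_2+0.121\|s_1\|$, whence $\|s_1\|\le\alpha_2/10$. Then **4.4** with $k=2$ gives $\|s_2\|\le0.22\alpha_2^2$, contradicting **4.3**. This proves the claim.

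Both numbers $\langle s_k/\|s_k\|,w\rangle$ are at least $-\|z_k\|\ge-0.1$. By the claim, one of them is at least $2.9\cos30^\circ-0.1>2.4$. Hence $\langle v,w\rangle>1$. ∎

**Proof of 2.6–2.8.** Let $z^*$ have least cost among the points tried during the walk, and put $\Omega^*=\{w:C(w)\le C(z^*)\}$. Then $\Omega\subset\Omega^*$.

Suppose that $C(w)<C(z^*)$. If $\|p_j-w\|\ge3h$, then **2.5** gives $\|p_{j+1}-w\|^2\le\|p_j-w\|^2-(h/60)^2$. Otherwise $\|p_{j+1}-w\|\le4h$. By induction,

$$\|p_j-w\|^2\le\max\{16h^2,\ \|c-w\|^2-j(h/60)^2\},\qquad 0\le j\le N. \tag{4.5}$$

The algorithm has not stopped, so $z^*\ne M$. Every point of $\Omega^*$ is therefore a limit of points of cost below $C(z^*)$, and **4.5** holds on all of $\Omega^*$.

Since $N(h/60)^2=(16h)^2$, this proves **2.6**, even with $\Omega^*$ in place of $\Omega$. If some $w\in\Omega^*$ lies in $B(c,4h)$, then **4.5** keeps every $p_j$ in $B(c,8h)$, which proves **2.7**.

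If the walk stays, **2.6** for $\Omega^*$ shows that no $w\in\Omega^*$ has $12h<\|w-c\|\le16h$. The set $\Omega^*$ is convex and contains $z^*\in B(c,9h)$. Hence it lies in $B(c,12h)$, which proves **2.8**. ∎

**Proof of 2.9.** We use a standard estimate. If $c$ is a marginal median of a distribution $G$, then

$$G(B(z,t))\ge3/4\quad\Longrightarrow\quad\|c-z\|\le2t. \tag{4.6}$$

Indeed, for each coordinate $j$, the points $x$ with $|x^{(j)}-z^{(j)}|\ge|c^{(j)}-z^{(j)}|$ have mass at least $1/2$. Those in $B(z,t)$ therefore have mass at least $1/4$. Summing over $j$ gives

$$\tfrac14\|c-z\|^2\le\int_{B(z,t)}\|x-z\|^2\,dG\le t^2.$$

By **4.6**, $\|c_0-M\|\le2\rho$, so $\rho(c_0)\le3\rho$. Let $f=F(B(c_0,\rho(c_0)))\ge3/4$. The triangle inequality gives

$$C(w)-C(c_0)\ge(2f-1)\|w-c_0\|-2f\rho(c_0),$$

which is positive when $\|w-c_0\|>3\rho(c_0)$. Thus $\operatorname{diam}\Omega\le R\le18\rho$ after initialization. In particular $R>0$, since $\Omega$ contains the distinct points $y$ and $M$.

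If $\operatorname{diam}\Omega\le R$ before a halving, then $\Omega\subset B(y,R)$. By **2.6**, the new $\Omega$ lies in a ball of radius $R/4$, so its diameter is at most $R/2$. ∎

## 5. Proofs of 3.5–3.9

We first check **3.2**. At the start of a phase, $\|c-y\|\le4R$ by **4.6**, so $\Omega\subset B(c,5R)$. In step 3 we have $L>0$ and $a\le L\le b$, and the three possible updates are justified by **2.7** and **2.8**. Halving was treated above, and trying a point can only shrink $\Omega$.

Fix a phase, let $R_0$ be its initial value of $R$, and put $t=\|M-c\|$. Since $c$ has been tried and $M\in\Omega$,

$$t>0\qquad\text{and}\qquad a\le t\le b\le5R_0 \tag{5.1}$$

throughout the phase.

**Proof of 3.5.** We first show that each update of $a$ or $b$ multiplies $\Delta$ by at most $5/8$. No $\pi_i$ increases under an update.

Suppose that $b$ is replaced by $L/4$. Then $a\le L/4<L$ by **5.1**, so every point with clipped distance at least $L$ has $\delta_i\ge L$. These points carry at least half of $\Delta$. Each of their weights falls from at least $\eta_iL/\delta_i$ to at most $\eta_iL/(4\delta_i)$.

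Suppose instead that $a$ is replaced by $4L$. Then $L<b$, so the points with $0<\delta_i\le L$ carry at least half of $\Delta$. Each of their weights falls from at least $\eta_i\delta_i/L$ to at most $\eta_i\delta_i/(4L)$. In both cases $\Delta$ loses at least $3/8$ of its value.

To compare different phases we use the potential

$$E(R)=\sum_i\eta_i\frac{R}{\max\{R,d_i(M)\}}\le1.$$

By **5.1**, $\max\{R_0,d_i(M)\}\le2\max\{5R_0,\delta_i\}$. Hence $\Delta\le10E(R_0)$ at the start of the phase, and after $k$ updates

$$\Delta\le10(5/8)^kE(R_0). \tag{5.2}$$

Suppose that the phase ends, after $k$ updates and $2k+16$ rounds, with $R=R_1$. We claim that

$$E(R_1)\le\theta^{2k+16}E(R_0). \tag{5.3}$$

Let $\mu=F(B(M,t/5))$. We bound $\mu$ in two ways.

First, a data point in $B(M,t/5)$ has $4t/5\le\delta_i\le6t/5$, so $\pi_i\ge4\eta_i/5$ by **5.1**. Thus **5.2** gives $\mu\le12.5(5/8)^kE(R_0)$.

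Second, let $B_0=B(y,2R_0)$ be the ball used to define $c$. Then

$$B(M,t/5)\subset B(M,R_0)\subset B_0\subset B(M,3R_0).$$

If $\mu>0$, then $\mu<\frac34F(B_0)$, since otherwise **4.6** would give $t\le2t/5$. The rest of $B_0$ therefore has mass at least $\mu/3$, and it enters $E(R_0)$ with a factor of at least $1/3$. Hence $E(R_0)\ge\mu+\mu/9$, that is, $\mu\le0.9E(R_0)$.

It remains to treat the data outside $B(M,t/5)$. In the round that closed the search, the walk with scale $L/48$ escaped. So $t>L/12$ by **2.7**, and $R\le24L\le288t$ after that round. The remaining $k+15$ halvings give

$$R_1\le288\cdot2^{-k-15}t\le\gamma t/5\le\gamma R_0,\qquad\gamma=2^{-k}/20.$$

If $d_i(M)>t/5$, it follows that $R_1/d_i(M)\le\gamma\min\{1,R_0/d_i(M)\}$. Therefore

$$E(R_1)\le\mu+\gamma E(R_0)\le\min\{0.95,\ 13(5/8)^k\}\,E(R_0).$$

For $k\le9$ we have $0.95<\theta^{34}\le\theta^{2k+16}$. For $k\ge10$ use $13(5/8)^{10}<0.12<\theta^{36}$ and $5/8<\theta^2$. This proves **5.3**.

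By **5.3** and induction, a phase that starts after $\nu_0$ rounds has $E(R_0)\le\theta^{\nu_0}$. Its first $j$ rounds contain at least $(j-16)/2$ updates, whether or not the phase ever ends. By **5.2** and $5/8<\theta^2$, at the end of these rounds

$$\Delta\le10\,\theta^{j-16}\theta^{\nu_0}\le11\,\theta^{\nu_0+j}.\qquad∎$$

**Proof of 3.6.** The idea is that $C$ has a simple approximate form on each sphere in the shell. Let $z=c+\tau e$, where $\|e\|=1$, $\tau>0$ and $a\le\tau\le b$. Put

$$\Psi(\tau)=\sum_i\frac{\eta_i\tau}{\tau+\delta_i},\qquad\kappa_i=1-\frac{d_i(z)}{\tau+\delta_i}.$$

The triangle inequality and **3.3** give

$$0\le\kappa_i\le\frac{2\min\{\tau,\delta_i\}}{\tau+\delta_i},\qquad\sum_i\eta_i\kappa_i\le2\Delta. \tag{5.4}$$

Let $g=\sum_i\eta_iu_i$ be any subgradient of $C$ at $z$. We have $u_i-(z-x_i)/(\tau+\delta_i)=\kappa_iu_i$, also when $z=x_i$. Hence

$$\|g-\{\Psi(\tau)e-V(\tau)\}\|\le2\Delta. \tag{5.5}$$

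Taking $z=M$ and $g=0$ shows that $\Psi(t)$ and $\|V(t)\|$ differ by at most $2\Delta$.

As $\tau$ ranges over the positive numbers in $[a,b]$, the ratio $\tau/(\tau+\delta_i)$ is constant if $\delta_i=0$. Otherwise it varies by at most

$$\frac b{b+\delta_i}-\frac a{a+\delta_i}\le\min\Big\{\frac b{b+\delta_i},\frac{\delta_i}{a+\delta_i}\Big\}\le\frac{\pi_i}{\eta_i}.$$

The complementary ratio $\delta_i/(\tau+\delta_i)$ varies by the same amount. So $\Psi$ and $V$ each vary by at most $\Delta$, and throughout this range

$$\big|\Psi(\tau)-\|V(\tau)\|\big|\le4\Delta. \tag{5.6}$$

If $y=c$ in step 4, then $a=0$. Letting $\tau\to0$ in **5.6** gives $|\eta(c)-r(c)|\le4\Delta$, and **3.6** follows.

Otherwise take $\tau=\|y-c\|$, which lies in $[a,b]$ by **3.2**, and write $V=V(\tau)$. For $z=c+\tau e$ we have the identities

$$d_i(z)=\frac{(\tau+\delta_i)^2+d_i(z)^2}{2(\tau+\delta_i)}-\frac{(\tau+\delta_i)\kappa_i^2}{2},$$

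$$d_i(z)^2=\tau^2+\delta_i^2-2\tau\langle e,x_i-c\rangle.$$

By **5.4**, $(\tau+\delta_i)\kappa_i^2/2\le\tau\kappa_i$. So there is a number $H$, independent of $e$, such that

$$H-\tau\langle e,V\rangle-2\tau\Delta\le C(c+\tau e)\le H-\tau\langle e,V\rangle. \tag{5.7}$$

After step 4 the record still has the form $y=c+\tau e$. If $V\ne0$, its cost is at most that of $c+\tau V/\|V\|$, so **5.7** gives $\|V\|-\langle e,V\rangle\le2\Delta$. This also holds if $V=0$. Since $\|V\|\le1$,

$$\big\|\,\|V\|e-V\big\|^2=2\|V\|\,(\|V\|-\langle e,V\rangle)\le4\Delta.$$

Together with **5.5** and **5.6**, this shows that every subgradient at $y$ has norm at most $2\Delta+4\Delta+2\sqrt\Delta\le8\sqrt\Delta$. ∎

**Proof of the Convergence Theorem.** The initialization, the start of a phase and each round take $O(md)$ operations, with absolute constants. This gives $K$. Step 1 and **2.3** give **3.7**.

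Statements **3.8** and **3.9** are trivial if the algorithm has stopped. Otherwise let $\nu=8000n$. Every round reduces $R$ by a factor of at least two, so **3.2** gives

$$\|y_n-M\|\le18\cdot2^{-\nu}\rho\le2^{-n}\rho.$$

Since $\theta^{4000}\le e^{-4}<1/54$, **3.5** gives $\Delta\le11\cdot54^{-2n}$. By **3.6**,

$$1-D(y_n)\le27\cdot54^{-n}\le2^{-n}.$$

Finally, if $M=x_k$, then $\delta_k=t$, and $\pi_k=\eta_k$ by **5.1**. Thus $\eta(M)\le\Delta<2^{-n}$ whenever the algorithm has not stopped, which proves **3.9**. ∎

## 6. Remarks

The error bounds extend to every distribution $F$ on $\mathbb R^d$ that is not carried by a line, with no moment condition. Take $C(y)=\int(\|y-x\|-\|x\|)\,dF(x)$, which then has a unique minimizer (14). Replace sums by integrals, read "$I$ is empty" as "$I$ has no mass", and omit step 1, since the denominator in **2.2** may be infinite. Every remaining integrand is bounded: in **2.4** because the nearby mass is deleted, and in $C_I$ and $H$ once $\|x\|$ is subtracted. Step 1 was used only for the strictness in **3.7**. The same proofs therefore give **3.8**, **3.9** and $C(y_{n+1})\le C(y_n)$, provided that the integrals and quantiles are evaluated exactly.

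For collinear data no iteration is needed, because a weighted median along the line solves the problem exactly in $O(md)$ operations.

Our constants were chosen to keep the proofs short. A walk contains about $10^6$ probes, and an iteration up to about $2.2\times10^{10}$, so we make no claim of practical speed. The theorem counts exact operations and does not address rounding errors. Unlike $T$, the algorithm also carries a state beyond the current point. We do not know whether a map of the current point alone, computable in $O(md)$ operations, can halve both $\|y-M\|$ and $1-D(y)$ at every step.
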